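# On the Quantitative Equivalence of Consistency-Type Models: Consistent Denoisers and the Score Fokker–Planck Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser with a conservative score is consistent exactly when that score solves the score Fokker–Planck equation. Trained models satisfy neither condition exactly. We strengthen the equivalence to a two-sided inequality. The squared $L^2$ distance from the score to the solutions of the equation is at least the consistency loss and at most $CK$ times that loss. Here $C$ is universal and $K$ is a scale-invariant Lipschitz constant that also allows bounded jumps. The loss contains no derivatives of the model, and the constants do not depend on the dimension. We also bound the relative entropy between the sampler and the exact diffusion of its own output. The linear dependence on $K$ is optimal, already in dimension one.

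## 1. Introduction

Score-based generative models (Ho et al., 2020; Song et al., 2021) produce samples by reversing a noising process with a learned score. The true scores at different noise levels are linked, and several training methods enforce these links. They have been used to improve sample quality (Daras et al., 2023), likelihoods (Lai et al., 2023a) and sampling speed (Song et al., 2023), and to learn from noisy data (Daras et al., 2024; Kruse et al., 2026).

Lai et al. (2023b, Theorem 4.2), building on Daras et al. (2023), showed that two of these requirements coincide. A smooth denoiser predicts the mean output of its own sampler if and only if its score solves the score Fokker–Planck equation (FPE). This identifies the zero sets of two losses. It does not say whether a model with a *small* consistency loss is *close* to a solution. The difficulty is that the loss sees only values of the model along its own trajectories, whereas the equation is nonlinear and of second order.

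We answer this question. Let $\mathcal L$ be the consistency loss, and let $\mathcal D$ be the squared distance from the score to the conservative solutions of the score FPE. For a conservative score with regularity constant $K$, and for every starting point of the sampler, we prove
$$\mathcal L\ \le\ \mathcal D\ \le\ CK\,\mathcal L .$$
We extend the bound to approximately conservative scores and to sampling from a prior. We then show that $K$ cannot be replaced by any function of smaller order.

## 2. Background

We use the variance exploding SDE of Song et al. (2021), with the noise variance as the time variable $t\in[0,T]$. The forward process is then a Brownian motion in $\mathbb R^D$. We write $W^\mu$ for its law when the initial law is $\mu$, and $N_t$ for the density of $\mathcal N(0,tI)$. Run from $T$ down to $0$, it solves
$$dX_t=-s(X_t,t)\,dt+d\bar w_t \tag{1}$$
with $s=\nabla\log(\mu*N_t)$, where $\bar w$ is a Brownian motion in reverse time (Anderson, 1982). We call $s$ the *backward drift*.

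A model replaces this score by a learned field $s$, whose denoiser is
$$h(x,t)=x+t\,s(x,t).$$
Stopping the sampler at a variance $t_*>0$ is covered by using $s(x,t+t_*)$ in place of $s(x,t)$.

Throughout, $s$ is Borel, $|s(x,t)|\le C_0(1+|x|)$, and $X_T$ has a finite second moment. The constant $C_0$ enters none of our estimates. Eq. (1) has a unique weak solution, whose law we denote by $P$. It is a Markov process, in either direction of time.

We abbreviate $s_t=s(X_t,t)$, and likewise for other fields. The norm $\|\cdot\|$ is that of $L^2(P)$. The symbols $C$, $c$ and $\lesssim$ refer to universal positive constants.

**Table 1.** Results on consistency and the FPE.

| Work | Hypothesis | Conclusion |
|---|---|---|
| Daras et al. (2023); Kruse et al. (2026) | Exact consistency | Exact identification of the process |
| Lai et al. (2023b) | Exact consistency or exact FPE | The two are equivalent |
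| Lai et al. (2023a); Deveney et al. (2023) | Small differential residual | One-sided bounds for the ODE sampler |
| This paper | Derivative-free loss of any size | Two-sided bound of optimal order |

## 3. Consistency-type models

We recall the two notions and attach a numerical defect to each. Table 1 summarizes the closest earlier results.

### 3.1 CDM (Daras et al., 2023)

In the consistent diffusion model (CDM), $h$ is called a *consistent SDE-denoiser* if $h(x,t)=\mathbb E[X_0\mid X_t=x]$ for all $x$ and $t$. The expectation is taken along Eq. (1).

**Definition 3.1 (Consistency loss).** Put
$$m_t=\mathbb E[X_0\mid X_t],\qquad v_t=\frac{m_t-X_t}{t},\qquad f(t)=\|s_t-v_t\|.$$
The consistency loss is
$$\mathcal L=\int_0^Tf(t)^2\,dt=\int_0^T\|h_t-m_t\|^2\,\frac{dt}{t^2}.$$

The regularizer of Daras et al. (2023) compares two noise levels and does not run the sampler to the end. For a fixed ratio of levels, it is equivalent to $\mathcal L$.

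**Proposition 3.2.** For $0<\omega<1$, let $\mathcal L_\omega=\int_0^T\|h_t-\mathbb E[h_{\omega t}\mid X_t]\|^2t^{-2}dt$. Then
$$(1-\sqrt\omega)^2\mathcal L\le\mathcal L_\omega\le(1+\sqrt\omega)^2\mathcal L .$$

The martingale property behind consistency is also familiar from the Föllmer drift (Föllmer, 1985; Lehec, 2013) and from stochastic Euler–Lagrange conditions (Cruzeiro and Lassalle, 2015). Kruse et al. (2026) extend the exact theory to other noise models. They give conditions under which a consistent sampler reverses the noising kernels. Theorem 4.3 below quantifies that property for Gaussian noise.

### 3.2 FP-Diffusion (Lai et al., 2023a)

Lai et al. (2023a) penalize violations of the score FPE
$$\partial_ts=\tfrac12\nabla\big(\operatorname{div}s+|s|^2\big). \tag{2}$$
Let $\mathcal S$ be the set of its smooth conservative solutions on $\mathbb R^D\times(0,T)$. After adding a function of $t$ to the potential, these are exactly the fields $\nabla\log F$ with $F>0$ and $\partial_tF=\frac12\Delta F$.

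**Definition 3.3 (Distance to the score FPE).**
$$\mathcal D=\inf_{s^*\in\mathcal S}\int_0^T\|s_t-s_t^*\|^2\,dt .$$

The bounds of Lai et al. (2023a), Deveney et al. (2023) and Chen et al. (2026) start from the residual of Eq. (2) or of its scalar version. A small consistency loss is a less demanding hypothesis than a small residual of Eq. (2).

**Proposition 3.4.** Let $s$ be smooth and conservative, with bounded Jacobian. Let $\epsilon$ be the left side of Eq. (2) minus its right side. Then $\mathcal L\le4\int_0^Tt^2\|\epsilon_t\|^2dt$.

## 4. Quantitative relation of consistency-type models

### 4.1 FP-Diffusion and CDM from a fixed starting point

Some conservativity is needed even in the exact theorem. Its proof identifies Eq. (2) with $\partial_ts=\frac12\Delta s+(s\cdot\nabla)s$, which uses the symmetry of the Jacobian. For example, let $A$ be the planar rotation by a right angle. Then $s=(I-tA)^{-1}Ax$ solves the latter equation and is consistent, but $\partial_ts$ is not a gradient for $t>0$. We therefore compare $s$ with the following class of fields.

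**Definition 4.1.** Let $K\ge1$. A Borel field $\tilde s$ is *$K$-regular* if, at each time $t>0$, it is almost everywhere the gradient of a locally Lipschitz function and
$$|\tilde s(x,t)-\tilde s(y,t)|\le\sqrt{K/t}+\frac Kt\,|x-y|\qquad\text{for all }x,y. \tag{3}$$
Given such a field, we write $\mathcal G=\int_0^T\|s_t-\tilde s_t\|^2dt$.

A conservative score is itself $K$-regular, so that we may take $\mathcal G=0$, in each of the following cases.

- It is Lipschitz. Take $K=\max\{1,\sup_tt\operatorname{Lip}s(\cdot,t)\}$.
- Its noise prediction is bounded, with $t|s|^2\le K/4$.
- It comes from a denoising network with values in a ball of radius $\rho$, stopped at variance $t_*$. Take $K=\max\{1,\rho^2/t_*\}$.

The last two cases need no continuity of the score.

**Theorem 4.2 (Quantitative equivalence).** Let $X_T=x$ be deterministic. For every $K$-regular field $\tilde s$,
$$\mathcal L\ \le\ \mathcal D\ \le\ CK(\mathcal L+\mathcal G).$$
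The infimum defining $\mathcal D$ is attained.

The proof compares the sampler with mixtures of Brownian bridges. Let $P_{[a,r]}$ be the law of the path on $[a,r]$. Let $\bar P_{[a,r]}$ be obtained by keeping the joint law of $(X_a,X_r)$ and joining the two points by a Brownian bridge. This is the reciprocal projection used in bridge matching (Shi et al., 2023). Define
$$J(a,r)^2=2\,\mathrm{KL}\big(P_{[a,r]}\,\big\|\,\bar P_{[a,r]}\big).$$

*Proof.* Lemma A.2 gives $\mathcal L\le J(0,T)^2\le\mathcal D$. Let $\mu$ be the law of $X_0$. The backward drift of $\bar P_{[0,T]}$ is $s^*=\nabla\log F$, where
$$F(y,t)=\int\frac{N_t(y-z)}{N_T(x-z)}\,\mu(dz),\qquad 0<t<T .$$
Thus $s^*\in\mathcal S$. Lemma A.1(ii), applied on compact subintervals of $(0,T)$, gives $\int_0^T\|s_t-s_t^*\|^2dt\le J(0,T)^2$. Hence $\mathcal D=J(0,T)^2$, and $s^*$ attains the infimum.

Next we move the starting time to infinity. Translate so that $x=0$, and set
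$$\lambda=\frac T{T-t},\qquad t'=\lambda t,\qquad X'_{t'}=\lambda X_t .$$
Since $dt'=\lambda^2dt$, the process $X'$ solves Eq. (1) on $[0,\infty)$ with backward drift
$$s'(y,t')=\frac1\lambda\,s\Big(\frac y\lambda,t\Big)-\frac y{\lambda T}.$$
Transform $\tilde s$ in the same way. It remains $K$-regular, because $\lambda\ge1$ and
$$\frac K{\lambda^2t}+\frac1{\lambda T}=\frac{K(1-t/T)+t/T}{t'}\le\frac K{t'}.$$
We have $X'_{t'}+t's'_{t'}=h_t$ and $dt'/t'^2=dt/t^2$. So $\mathcal L$ and $\mathcal G$, now integrals over $(0,\infty)$, are unchanged. The transformation sends $\bar P_{[0,T]}$ to $W^\mu$. Dropping the primes, we must therefore bound $2\,\mathrm{KL}(P\|W^\mu)$ on $[0,\infty)$.

Define $q>1$ by $K(q^2-1)=1/400$, and put $\kappa=q-1$, so that $1/\kappa\lesssim K$. Consider the grid $t_k=\tau q^k$, $k\in\mathbb Z$, with steps $\theta_k=\kappa t_k$. For $\varphi(t)=\|v_t-\tilde s_t\|$,
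$$\int_T^{qT}\sum_k\theta_k\varphi(t_k)^2\,\frac{d\tau}\tau=\kappa\int_0^\infty\varphi(t)^2dt .$$
Since $\kappa\le2\log q$, we can choose $\tau\in[T,qT)$ such that
$$\sum_k\theta_k\varphi(t_k)^2\le4(\mathcal L+\mathcal G). \tag{4}$$
The local estimate, Proposition A.5, now gives $\sum_kJ(t_k,t_{k+2})^2\lesssim\mathcal L+\mathcal G$. The gluing estimate, Proposition A.6, then gives for all integers $n\le N$
$$\mathrm{KL}\big(P_{[0,t_n]}\|W^\mu_{[0,t_n]}\big)\lesssim t_n\frac{\|X_{t_{N+1}}-X_{t_N}\|^2}{\theta_N^2}+K(\mathcal L+\mathcal G).$$
The original process ends at $0$ at time $T$, so the transformed process satisfies $\|X_t\|/t\to0$ as $t\to\infty$. The first term therefore vanishes as $N\to\infty$. Letting $n\to\infty$ completes the proof. ∎

Suppose that $s$ is $K$-regular. The marginals of $P$ have positive densities for $t<T$. The case $\mathcal L=0$ therefore says that $h$ is consistent almost everywhere if and only if $s$ agrees almost everywhere with a solution of Eq. (2). For smooth Lipschitz conservative scores this recovers Theorem 4.2 of Lai et al. (2023b), whose proof also invokes Lipschitz and growth conditions.

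### 4.2 Sampling from a prior

The nearest solution in Theorem 4.2 may depend on $x$. If the starting point is drawn from a prior that fits the model, one solution serves all starting points on average. It is the true score of the model's own output.

Let $X_T$ have a density $\pi$ with finite second moment and finite Fisher information. Define the prior mismatch
$$\mathcal I=\frac1T\,\big\|X_T+T\nabla\log\pi(X_T)-m_T\big\|^2 .$$
For $\pi=N_T$ it is at most $\mathbb E|X_0|^2/T$, the usual size of the initialization error.

**Theorem 4.3.** Let $\mu$ be the law of the generated sample $X_0$. For every $K$-regular field $\tilde s$,
$$\mathcal L\le\mathcal D\le\int_0^T\big\|s_t-\nabla\log(\mu*N_t)(X_t)\big\|^2dt\le2\,\mathrm{KL}(P\|W^\mu)\le CK(\mathcal L+\mathcal G)+C\,\mathcal I .$$

*Proof.* The first three inequalities follow from Lemma A.2, Definition 3.3 and Lemma A.1(ii), respectively.

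For the last one, continue $X$ beyond $T$ with independent Brownian increments. The extended process is Markov, and its backward drift for $t>T$ is $s=\nabla\log(\pi*N_{t-T})$. For these times,
$$s_t=\mathbb E[\nabla\log\pi(X_T)\mid X_t],\qquad X_t+(t-T)s_t=\mathbb E[X_T\mid X_t],\qquad m_t=\mathbb E[m_T\mid X_t].$$
Consequently
$$t(s_t-v_t)=\mathbb E\big[X_T+T\nabla\log\pi(X_T)-m_T\mid X_t\big],$$
and so $f(t)^2\le\mathcal I/T$.

Take $q$ as before. Choose $\tau\in[T,qT)$ so that Eq. (4) holds, with $\varphi$ set to zero on $[T,\infty)$. Then $t_{-1}<T\le t_0$ and $t_1<q^2T$. Hence
$$\int_0^{t_1}f^2\le\mathcal L+\frac{\mathcal I}{400K}.$$
Proposition A.5 uses $\tilde s$ only at the lower end of a window. It applies for every $k\le-1$ and gives
$$\sum_{k<0}J(t_k,t_{k+2})^2\lesssim\mathcal L+\mathcal G+\mathcal I/K .$$
Apply Proposition A.6 with $n=N=0$. Its first term is zero, because the increments after $t_0$ are Brownian. Restricting the paths to $[0,T]$ finishes the proof. ∎

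### 4.3 Optimality

A gradient condition does not by itself prevent pathologies. For deterministic flows, Hertrich et al. (2025) give gradient fields with straight trajectories that are not optimal transports. In our setting, the factor $K$ is necessary even for smooth, exactly conservative scores.

**Theorem 4.4.** For every sufficiently large $K$ there is a smooth $K$-regular score on $\mathbb R\times[0,1]$ with the following properties.

1. With the prior $\mathcal N(0,2)$, we have $\mathcal D>cK(\mathcal L+\mathcal I)$.
2. From some fixed starting point, we have $\mathcal D>cK\mathcal L$.

Moreover, in some dimension $D\le e^K$ there is a smooth $K$-regular score with a Gaussian prior for which $\mathcal L+\mathcal I\le C/K$ and $\mathcal D\ge1$.

The proof is in Appendix B.7. The sampler constructed there has a rare mode, and the paths that reach it change slope once. The consistency loss registers this only during a short transition. The deviation from a Brownian bridge persists along the whole path.

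## 5. Conclusion

For $K$-regular scores, the consistency loss determines the distance to the solutions of the score FPE up to a factor of order $K$, and this order is optimal. Together with a well-matched prior, it certifies that the sampler is close to an exact diffusion, without differentiating the model. Both quantities are measured along the model's own trajectories. We leave open whether, in a fixed dimension, some stability survives without Eq. (3).

## References

- Anderson, B. D. O. (1982). Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12.
- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Chen, L., Ghosh, S., Deveney, T., Budd, C. and Namboodiri, V. P. (2026). A plug-in interpretation of conditioning in score-based diffusion models. arXiv:2608.19504.
- Cruzeiro, A. B. and Lassalle, R. (2015). Weak calculus of variations for functionals of laws of semi-martingales. arXiv:1501.05134.
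- Daras, G., Dagan, Y., Dimakis, A. G. and Daskalakis, C. (2023). Consistent diffusion models: Mitigating sampling drift by learning to be consistent. arXiv:2302.09057.
- Daras, G., Dimakis, A. G. and Daskalakis, C. (2024). Consistent diffusion meets Tweedie. *ICML*.
- Delarue, F. (2002). On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.* 99.
- Deveney, T., Stanczuk, J., Kreusser, L. M., Budd, C. and Schönlieb, C.-B. (2023). Closing the ODE-SDE gap in score-based diffusion models through the Fokker–Planck equation. arXiv:2311.15996.
- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer.
- Hertrich, J., Chambolle, A. and Delon, J. (2025). On the relation between rectified flows and optimal transport. arXiv:2505.19712.
- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
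- Kruse, F., Baldassari, L. and Dokmanić, I. (2026). Learning clean generative processes from noisy measurements. arXiv:2610.42036.
- Lai, C.-H., Takida, Y., Murata, N., Uesaka, T., Mitsufuji, Y. and Ermon, S. (2023a). FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker-Planck equation. *ICML*.
- Lai, C.-H., Takida, Y., Uesaka, T., Murata, N., Mitsufuji, Y. and Ermon, S. (2023b). On the equivalence of consistency-type models: Consistency models, consistent diffusion models, and Fokker-Planck regularization. arXiv:2306.00367.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Léonard, C. (2012). Girsanov theory under a finite entropy condition. *Séminaire de Probabilités* XLIV.
- Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.
- Shi, Y., De Bortoli, V., Campbell, A. and Doucet, A. (2023). Diffusion Schrödinger bridge matching. *NeurIPS*.
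- Song, Y., Dhariwal, P., Chen, M. and Sutskever, I. (2023). Consistency models. *ICML*.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

## A. Auxiliary lemmas and propositions

We freely use the chain rule, data processing and joint weak lower semicontinuity of relative entropy. We also use Hardy's inequalities: the maps
$$f\mapsto\frac1t\int_0^tf(u)\,du\qquad\text{and}\qquad f\mapsto\int_t^\infty f(u)\,\frac{du}u$$
have norm at most $2$ on $L^2(0,\infty)$.

The first lemma collects known facts, valid in either direction of time. Parts (i) and (ii) are the entropy form of Girsanov's theorem (Föllmer, 1985; Léonard, 2012; Lehec, 2013). Part (iii) is the innovation theorem. We say that $X$ *has drift $b$* in a filtration if $X$ and $b$ are adapted and $X-\int b\,dt$ is a Brownian motion in it.

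**Lemma A.1.**

(i) If $X$ has drift $b$, then its relative entropy with respect to Brownian motion with the same initial law is at most $\frac12\mathbb E\int|b|^2dt$.

(ii) If $X$ has drift $b$ under $Q$ and $\mathrm{KL}(P\|Q)<\infty$, then under $P$ it has drift $b+\beta$, where $\mathbb E_P\int|\beta|^2dt\le2\,\mathrm{KL}(P\|Q)$.

(iii) If $X$ has an integrable drift $b$ and is adapted to a smaller filtration $(\mathcal F_t)$, then its drift in that filtration is $\mathbb E[b_t\mid\mathcal F_t]$.

The next lemma places $J^2$ between the two quantities that we compare.

**Lemma A.2.** Let $X$ solve Eq. (1) on $[a,r]$, with $\int_a^r\|s_t\|^2dt<\infty$. Let $F>0$ solve the heat equation on $\mathbb R^D\times(a,r)$, and put $\delta=s-\nabla\log F$.

(i) Suppose that $F$ is positive and continuous on $\mathbb R^D\times[a,r]$. Let $Q$ have density $F(X_a,a)/F(X_r,r)$ with respect to backward Brownian motion started from the law of $X_r$. Then $2\,\mathrm{KL}(P_{[a,r]}\|Q)\le\int_a^r\|\delta_t\|^2dt$.

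(ii) In all cases, $J(a,r)^2\le\int_a^r\|\delta_t\|^2dt$.

(iii) In the setting of Section 2, $\mathcal L\le J(0,T)^2\le\mathcal D$.

We need a dimension-free bound on the change of a mean under a change of measure. Its proof adapts the Prékopa–Leindler argument of Maurey (1991) and the duality of Bobkov and Götze (1999).

**Lemma A.3.** Let $U$ be locally Lipschitz, and let $g$ be a Borel version of $\nabla U$ with
$$|g(y)-g(y')|\le\sqrt\Lambda+\Lambda|y-y'|\qquad\text{for all }y,y'.$$
For $0<\ell\le1/(3\Lambda)$, let $\nu_{x,\ell}$ be the probability measure with density proportional to $e^{U(y)}N_\ell(x-y)$. For every probability measure $\nu'$ with a finite first moment,
$$\Big|\int g\,d\nu'-\int g\,d\nu_{x,\ell}\Big|^2\le200\,\Lambda\,\mathrm{KL}(\nu'\|\nu_{x,\ell}).$$
Moreover, $\int g\,d\nu_{x,\ell}$ grows at most linearly in $x$, uniformly in $\ell$.

In the remaining statements, $(X_t)_{t\ge0}$ is a continuous Markov process with locally bounded second moments. It solves Eq. (1) on every bounded interval, and $\|s_t\|^2$ is integrable on such intervals. We keep the notation $m_t$, $v_t$ and $f$ of Definition 3.1, and $\mu$ is the law of $X_0$.

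**Lemma A.4.** For $0<a<t$,
$$v_t-\mathbb E[v_a\mid X_t]=\int_a^t\mathbb E[s_u-v_u\mid X_t]\,\frac{du}u, \tag{5}$$
$$\frac{\mathbb E[X_a-X_t\mid X_t]}{t-a}=v_t+\frac a{t-a}\big(v_t-\mathbb E[v_a\mid X_t]\big). \tag{6}$$

On a short window, a contraction argument compares the model with an exact solution. Short-time contractions are standard for forward–backward SDEs (see Delarue, 2002). Running the argument in relative entropy avoids derivatives of $s$.

**Proposition A.5 (Local estimate).** Let $0<a<r$ with $K(r-a)/a\le1/400$. Suppose that $\tilde s$ satisfies Definition 4.1 at time $a$. Then
$$J(a,r)^2\lesssim\int_a^rf(t)^2dt+(r-a)\|v_a-\tilde s_a\|^2 .$$

There are about $K$ such windows each time the noise variance doubles. Adding their errors by the triangle inequality would cost a factor $K^2$. The last proposition costs only $K$, because the errors are orthogonal up to a telescoping term and a small remainder.

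**Proposition A.6 (Gluing estimate).** Let $1<q\le2$, $\kappa=q-1$, $t_k=\tau q^k$ and $\theta_k=\kappa t_k$. Put
$$J_k=J(t_k,t_{k+2}),\qquad V_k=\frac{X_{t_{k+1}}-X_{t_k}}{\theta_k},\qquad M_k=\mathbb E[V_k\mid X_{t_k}].$$
For all integers $n\le N$,
$$\mathrm{KL}\big(P_{[0,t_n]}\|W^\mu_{[0,t_n]}\big)\lesssim t_n\|M_N\|^2+\frac1\kappa\Big(\sum_{k<N}J_k^2+\int_0^{t_{N+1}}f(t)^2dt\Big).$$

## B. Proofs

### B.1 Proof of Propositions 3.2 and 3.4

Let $e_t=h_t-m_t$. Linear growth gives $\|e_t\|=O(t)$, so $\mathcal L<\infty$. By the Markov property,
$$h_t-\mathbb E[h_{\omega t}\mid X_t]=e_t-\mathbb E[e_{\omega t}\mid X_t].$$
Also $\int_0^T\|e_{\omega t}\|^2t^{-2}dt\le\omega\mathcal L$. Proposition 3.2 follows from the triangle inequality.

For a smooth conservative score, differentiation gives
$$\partial_th-\tfrac12\Delta h-(s\cdot\nabla)h=t\epsilon,$$
as in Lai et al. (2023b, Lemma A.4). We may assume $\int_0^Tt^2\|\epsilon_t\|^2dt<\infty$. Itô's formula then gives $e_t=\int_0^tu\,\mathbb E[\epsilon_u\mid X_t]\,du$. Hence $f(t)\le t^{-1}\int_0^tu\|\epsilon_u\|du$, and Hardy's inequality proves Proposition 3.4. ∎

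### B.2 Proof of Lemma A.2

For (i) and (ii) we may assume $\int_a^r\|\delta_t\|^2dt<\infty$. Then $s^*=\nabla\log F$ is square integrable along $P$.

(i) Along backward Brownian motion, $F(X_t,t)/F(X_r,r)$ is a positive local martingale. So $Q$ has mass at most one. Under $P$, Itô's formula and the heat equation give
$$\mathbb E\log\frac{F(X_a,a)}{F(X_r,r)}=\mathbb E\int_a^r\Big(s^*_t\cdot s_t-\tfrac12|s^*_t|^2\Big)dt .$$
By Lemma A.1(i), the relative entropy of $P_{[a,r]}$ with respect to backward Brownian motion is at most $\frac12\int_a^r\|s_t\|^2dt$. Subtracting the last display proves (i).

(ii) In the situation of (i), the density of $Q$ depends only on the endpoints. Given the endpoints, $Q$ is therefore a Brownian bridge. Since $Q$ has mass at most one, the chain rule gives $J(a,r)^2\le2\,\mathrm{KL}(P_{[a,r]}\|Q)$.

In general, apply this on intervals $[a',r']\subset(a,r)$ and extend the paths by constants. Then let $a'\downarrow a$ and $r'\uparrow r$, and use lower semicontinuity.

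(iii) The second inequality follows from (ii). For the first, assume $J(0,T)<\infty$. Let $\mathcal F^t=\sigma(X_u:u\ge t)$, and enlarge this backward filtration by $X_0$. Under $\bar P_{[0,T]}$, the backward drift in the enlarged filtration is $(X_0-X_t)/t$. By Lemma A.1(ii), under $P$ it is $(X_0-X_t)/t+\beta_t$, with $\int_0^T\|\beta_t\|^2dt\le J(0,T)^2$.

Projecting onto $\mathcal F^t$ by Lemma A.1(iii), and using the Markov property, we get
$$s_t=v_t+\mathbb E[\beta_t\mid\mathcal F^t]\qquad\text{for almost every }t.$$
Thus $f(t)\le\|\beta_t\|$, which proves the claim. ∎

### B.3 Proof of Lemma A.3

Write $y=z-d$ and $y'=z+d$. Integrating the hypothesis along the segment gives
$$|U(y)+U(y')-2U(z)|\le\sqrt\Lambda\,|d|+\Lambda|d|^2\le\frac12+\frac{|d|^2}{2\ell}.$$
For nonsmooth $U$, first mollify; this preserves the hypothesis. Therefore $V(y)=|y-x|^2/(2\ell)-U(y)$ satisfies
$$V(y)+V(y')-2V(z)\ge\frac{|d|^2}{2\ell}-\frac12 .$$
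Also $e^{-V}$ is integrable, since $U(y)\le\Lambda|y|^2/2+O(1+|y|)$.

Write $\nu=\nu_{x,\ell}$. Fix a unit vector $e$ and put $\xi=e\cdot(g-\int g\,d\nu)$. For $\lambda\in\mathbb R$,
$$\lambda\big(\xi(y)-\xi(y')\big)\le|\lambda|\sqrt\Lambda+2|\lambda|\Lambda|d|\le\frac12+2\Lambda\lambda^2+\frac{|d|^2}{2\ell}.$$
Combining the last two displays gives
$$e^{\lambda\xi(y)-V(y)}\,e^{-\lambda\xi(y')-V(y')}\le e^{1+2\Lambda\lambda^2}e^{-2V(z)} .$$
The Prékopa–Leindler inequality yields $\int e^{\lambda\xi}d\nu\int e^{-\lambda\xi}d\nu\le e^{1+2\Lambda\lambda^2}$. By Jensen's inequality,
$$\int e^{\lambda\xi}d\nu\le e^{1+2\Lambda\lambda^2}.$$

If $\Lambda\lambda^2\ge1$, this is at most $e^{3\Lambda\lambda^2}$. If $\Lambda\lambda^2<1$, the power series of the exponential gives
$$\int e^{\lambda\xi}d\nu\le1+\Lambda\lambda^2\int e^{|\xi|/\sqrt\Lambda}d\nu\le1+2e^3\Lambda\lambda^2 .$$
In both cases $\int e^{\lambda\xi}d\nu\le e^{41\Lambda\lambda^2}$. The variational formula for relative entropy now gives
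$$\lambda\int\xi\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+41\Lambda\lambda^2 .$$
Optimizing over $\lambda$ and $e$ proves the first claim.

For the second, let $Y\sim\nu$. Integration by parts gives
$$\frac{\mathbb E|Y-x|^2}\ell=D+\mathbb E\big[(Y-x)\cdot g(Y)\big]\le D+\big(|g(x)|+\sqrt\Lambda\big)\mathbb E|Y-x|+\Lambda\,\mathbb E|Y-x|^2 .$$
Thus $\mathbb E|Y-x|^2\lesssim\ell D+\ell^2|g(x)|^2$. It follows that $|\mathbb Eg(Y)|\lesssim|g(x)|+\sqrt{\Lambda D}$. ∎

### B.4 Proof of Lemma A.4

Fix $t$. For $u\le t$, let
$$x(u)=\mathbb E[X_u\mid X_t]=X_t+\int_u^t\mathbb E[s_r\mid X_t]\,dr .$$
The Markov property gives $\mathbb E[v_u\mid X_t]=(m_t-x(u))/u$. The derivative of this expression in $u$ is $\mathbb E[s_u-v_u\mid X_t]/u$, which proves Eq. (5). Eq. (6) is a rearrangement of $x(a)=X_t+tv_t-a\,\mathbb E[v_a\mid X_t]$. ∎

### B.5 Proof of Proposition A.5

Let $\Lambda=K/a$ and $g=\tilde s(\cdot,a)=\nabla U$. Define $F(\cdot,t)=e^U*N_{t-a}$ for $a<t\le r$, and $F(\cdot,a)=e^U$. Integration by parts gives
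$$s^*(x,t):=\nabla\log F(x,t)=\int g\,d\nu_{x,t-a}.$$
Put $\delta=s-s^*$ and $E^2=\int_a^r\|\delta_t\|^2dt$. The last part of Lemma A.3 shows that $E<\infty$. Decompose
$$\delta_t=\big(s_t-\mathbb E[g(X_a)\mid X_t]\big)+\big(\mathbb E[g(X_a)\mid X_t]-s_t^*\big). \tag{7}$$
By Eq. (5), the first term has norm at most
$$f(t)+\int_a^tf(u)\frac{du}u+\|v_a-\tilde s_a\| .$$

For the second term, apply Lemma A.2(i) on $[a,t]$, conditionally on $X_t=x$. The measure $Q$ is then a probability measure whose marginal at time $a$ is $\nu_{x,t-a}$. By data processing,
$$2\,\mathrm{KL}\big(\operatorname{Law}(X_a\mid X_t=x)\,\|\,\nu_{x,t-a}\big)\le\mathbb E\Big[\int_a^t|\delta_u|^2du\Bigm|X_t=x\Big].$$
Lemma A.3 therefore bounds the norm of the second term by $10\sqrt\Lambda\,E$.

Take the $L^2(a,r)$ norm in Eq. (7). Since $r-a\le a$ and $10\sqrt{\Lambda(r-a)}\le\frac12$, we obtain
$$E\le2\Big(\int_a^rf^2\Big)^{1/2}+\sqrt{r-a}\,\|v_a-\tilde s_a\|+\frac E2 .$$
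Absorb the last term, and use $J(a,r)\le E$ from Lemma A.2(ii). ∎

### B.6 Proof of Proposition A.6

Write $\mathbb E_k=\mathbb E[\,\cdot\mid X_{t_k}]$ and
$$\mathcal E=\sum_{k<N}J_k^2+\int_0^{t_{N+1}}f^2 .$$
We may assume $\mathcal E<\infty$.

**Step 1: reduction to the mean slopes $M_k$.** Fix $k<N$, put $r=t_{k+2}$, and let $t\in[t_k,t_{k+1}]$. Let $\mathcal F_t=\sigma(X_u:t_k\le u\le t)$, and let $\mathcal H_t$ be its enlargement by $X_r$.

Under $\bar P_{[t_k,r]}$, the forward drift in $(\mathcal H_t)$ is $A_t=(X_r-X_t)/(r-t)$. By Lemma A.1(ii), under $P$ we have
$$dX_t=(A_t+\beta_t)\,dt+dw_t,\qquad\int_{t_k}^{t_{k+1}}\|\beta_t\|^2dt\le J_k^2,$$
where $w$ is an $(\mathcal H_t)$-Brownian motion. Hence $dA_t=-(\beta_t\,dt+dw_t)/(r-t)$. Since $A_{t_{k+1}}=V_{k+1}$,
$$A_t=\mathbb E\Big[V_{k+1}+\int_t^{t_{k+1}}\frac{\beta_u}{r-u}\,du\Bigm|\mathcal H_t\Big].$$
By Lemma A.1(iii) and the Markov property, the drift in $(\mathcal F_t)$ is
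$$b_t=\mathbb E\Big[M_{k+1}+\beta_t+\int_t^{t_{k+1}}\frac{\beta_u}{r-u}\,du\Bigm|\mathcal F_t\Big].$$
Here $r-u\ge\theta_k$, so
$$\int_{t_k}^{t_{k+1}}\|b_t\|^2dt\lesssim\theta_k\|M_{k+1}\|^2+J_k^2 .$$

Apply Lemma A.1(i) on each window. The Markov property and the chain rule allow us to sum over $j\le k<n$. This bounds the relative entropy of $P_{[t_j,t_n]}$ with respect to Brownian motion started from the law of $X_{t_j}$. Let $j\to-\infty$, extending paths by constants and using lower semicontinuity. We get
$$\mathrm{KL}\big(P_{[0,t_n]}\|W^\mu_{[0,t_n]}\big)\lesssim\sum_{k\le n}\theta_k\|M_k\|^2+\mathcal E . \tag{8}$$

**Step 2: changes of slope.** For $k<N$, define
$$d_k=\mathbb E\big[V_{k+1}-V_k\mid X_{t_k},X_{t_{k+2}}\big].$$
Under any Brownian bridge on $[t_k,t_{k+2}]$, the vector $V_{k+1}-V_k$ is centered Gaussian with covariance $(\theta_k^{-1}+\theta_{k+1}^{-1})I$. A law with mean $d$ has relative entropy at least $|d|^2/(2\sigma^2)$ with respect to $\mathcal N(0,\sigma^2I)$. Applying this conditionally on the endpoints gives
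$$\theta_k\|d_k\|^2\le2J_k^2 . \tag{9}$$
The Markov property gives $M_k=\mathbb E_k[M_{k+1}-d_k]$. Iterating,
$$M_k=\mathbb E_k\Big[M_N-\sum_{j=k}^{N-1}d_j\Big]. \tag{10}$$

**Step 3: orthogonality.** Define
$$\eta_{k+1}=\frac1\kappa\big(v_{t_{k+1}}-\mathbb E_{k+1}v_{t_k}\big),$$
which is a function of $X_{t_{k+1}}$. Eq. (5) and the Cauchy–Schwarz inequality give
$$\kappa\|\eta_{k+1}\|\le\int_{t_k}^{t_{k+1}}f(u)\frac{du}u,\qquad\theta_k\|\eta_{k+1}\|^2\le\int_{t_k}^{t_{k+1}}f^2 . \tag{11}$$
Eq. (6) reads $-\mathbb E_{k+1}V_k=v_{t_{k+1}}+\eta_{k+1}$. Using the Markov property in reverse time, we find
$$\mathbb E_{k+2}d_k=-v_{t_{k+2}}-\eta_{k+2}+\mathbb E_{k+2}\big[v_{t_{k+1}}+\eta_{k+1}\big]=\mathbb E_{k+2}\eta_{k+1}-q\,\eta_{k+2}.$$
Therefore
$$\zeta_k:=d_k-\eta_{k+1}+q\,\eta_{k+2}$$
satisfies $\mathbb E_{k+2}\zeta_k=0$.

The vector $\zeta_k$ depends only on $X_{t_k}$, $X_{t_{k+1}}$ and $X_{t_{k+2}}$. By the Markov property, it has mean zero given the whole path on $[t_{k+2},\infty)$. It is thus orthogonal to $\zeta_j$ for every $j\ge k+2$. Separating even and odd indices, and using Eqs. (9) and (11), we obtain
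$$\Big\|\sum_{j=k}^{N-1}\zeta_j\Big\|^2\le2\sum_{j=k}^{N-1}\|\zeta_j\|^2,\qquad\sum_{j<N}\theta_j\|\zeta_j\|^2\lesssim\mathcal E . \tag{12}$$

**Step 4: summation.** By telescoping,
$$\sum_{j=k}^{N-1}d_j=\sum_{j=k}^{N-1}\zeta_j+\eta_{k+1}-\eta_{N+1}-\kappa\sum_{j=k}^{N-1}\eta_{j+2}.$$
Let $\Phi(t)=\int_t^{t_{N+1}}f(u)\,du/u$. For $k<N$, Eqs. (10)–(12) give
$$\|M_k\|^2\lesssim\|M_N\|^2+\sum_{j=k}^{N-1}\|\zeta_j\|^2+\|\eta_{k+1}\|^2+\|\eta_{N+1}\|^2+\Phi(t_{k+1})^2 .$$
Multiply by $\theta_k$ and sum over $k\le n$. If $k=N$ occurs, only the first term is needed for it. We use $\sum_{k\le j}\theta_k=t_{j+1}=q\theta_j/\kappa$.

- The first term contributes at most $2t_n\|M_N\|^2$.
- The second contributes at most $\sum_{j<N}t_{j+1}\|\zeta_j\|^2\lesssim\mathcal E/\kappa$, by Eq. (12).
- The third contributes at most $\mathcal E$, by Eq. (11).
- The fourth contributes at most $t_N\|\eta_{N+1}\|^2\le\mathcal E/\kappa$, by Eq. (11).
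- The fifth contributes at most $\int_0^{t_N}\Phi^2\le4\mathcal E$, by monotonicity of $\Phi$ and Hardy's inequality.

Inserting these bounds into Eq. (8) proves the proposition. ∎

### B.7 Proof of Theorem 4.4

**The model.** Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Let $K=1+2R^2$ with $R$ large, $T=1$ and $\pi=\mathcal N(0,2)$. With $\gamma=1/(1+t)\in[\frac12,1]$, define
$$s(x,t)=\gamma\big(\alpha(\gamma x,\gamma)-x\big),\qquad\alpha(y,\gamma)=R\,\chi\Big(Ry-R^2\big(\tfrac\gamma4+\tfrac3{16}\big)\Big).$$
Then $|\partial_xs|\le K$, so $s$ is $K$-regular.

The sampler runs in the direction of increasing $\gamma$. The process $Y_\gamma=\gamma X_t$ satisfies
$$dY_\gamma=\alpha_\gamma\,d\gamma+dw_\gamma,\qquad Y_{1/2}\sim\mathcal N(0,\tfrac12),\qquad Y_1=X_0,$$
where $\alpha_\gamma=\alpha(Y_\gamma,\gamma)$. This change of variables is Brownian time inversion, so it preserves Brownian bridges.

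Put $u=R^2\gamma$, $u_0=R^2/2$ and $Z_u=RY_\gamma-R^2(\gamma/4+3/16)$. Then $Z$ is a diffusion with unit noise and drift $\chi(Z)-\frac14$, and
$$Z_{u_0}\sim\mathcal N\big(-\tfrac5{16}R^2,\ \tfrac12R^2\big).$$

Let $H$ be its scale function, so that $H'(z)$ is proportional to $\exp\big(-2\int_0^z(\chi-\frac14)\big)$. Normalize it by $H(-\infty)=0$ and $H(\infty)=1$. Then $H(Z_u)$ is a bounded martingale. On $(-\infty,0]$ we have $H=2H'=H(0)e^{z/2}$, and on $[1,\infty)$ we have $1-H=\frac23H'$. Hence
$$|\chi-H|\lesssim H',\qquad\chi\lesssim H\lesssim\min\{1,e^{z/2}\}. \tag{13}$$

Let $p=\mathbb EH(Z_{u_0})$. We have $\mathbb Ee^{Z_{u_0}/2}=e^{-3R^2/32}$. Tilting the law of $Z_{u_0}$ by $e^{z/2}$ gives $\mathcal N(-R^2/16,R^2/2)$, which puts mass $1-o(1)$ on $(-\infty,0]$. It follows that $p\asymp e^{-3R^2/32}$. It also follows that tilting by $H$ gives the same Gaussian law, up to $o(1)$ in total variation.

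**The loss and the mismatch are $O(p)$.** We have $h_t=Y_\gamma+(1-\gamma)\alpha_\gamma$ and $|dt|/t^2=d\gamma/(1-\gamma)^2$. Therefore
$$\mathcal L=\int_{1/2}^1\Big\|\alpha_\gamma-\frac1{1-\gamma}\int_\gamma^1\mathbb E[\alpha_{\gamma'}\mid Y_\gamma]\,d\gamma'\Big\|^2d\gamma .$$
This expression does not change when the martingale $RH(Z)$ is subtracted from $\alpha$. Hardy's inequality, Eq. (13) and the Itô isometry give
$$\mathcal L\le9\,\mathbb E\int_{u_0}^{R^2}(\chi-H)^2(Z_u)\,du\lesssim\mathbb E\int_{u_0}^{R^2}H'(Z_u)^2du\le\mathbb EH(Z_{R^2})^2\le p .$$
By Eq. (13) and the martingale property,
$$\mathcal I=\big\|\mathbb E[Y_1-Y_{1/2}\mid Y_{1/2}]\big\|^2\lesssim R^2\,\mathbb EH(Z_{u_0})^2\lesssim R^2\,\mathbb Ee^{5Z_{u_0}/8}=R^2e^{-25R^2/256}\lesssim p .$$

**The paths that reach the rare mode.** Let $P^H$ have density $H(Z_{R^2})/p$ with respect to $P$. Under $P^H$, the drift of $Z$ is $b=\chi-\frac14+H'/H$. It is bounded, equals $\frac14$ on $(-\infty,0]$, and tends to $\frac34$ at $+\infty$. Define $\Theta$ by
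$$\Theta(0)=0,\qquad\Theta'(z)=2\int_{-\infty}^z\exp\Big(-2\int_y^zb\Big)dy .$$
Then $\frac12\Theta''+b\,\Theta'=1$. The derivative $\Theta'$ lies between two positive constants, equals $4$ on $(-\infty,0]$, and tends to $\frac43$ at $+\infty$.

Thus $\Theta(Z_u)-\Theta(Z_{u_0})-(u-u_0)$ is a $P^H$-martingale with variance $O(R^2)$. Since $Z_{u_0}/R^2\to-1/16$ in $P^H$-probability, we get
$$\Theta(Z_{R^2\gamma})/R^2\to\gamma-\tfrac34$$
in $P^H$-probability, for each fixed $\gamma$. At $\gamma=\frac12,\frac34,1$, the ratio $Z_{R^2\gamma}/R^2$ therefore tends to $-\frac1{16},\,0,\,\frac3{16}$, respectively. Consequently
$$S:=\tfrac12(Y_{1/2}+Y_1)-Y_{3/4}$$
satisfies $S/R\to1/16$ in $P^H$-probability.

**The distance is at least of order $Kp$.** Let $\Omega=\{Z_{R^2}\ge0,\ S\ge R/32\}$. Since $H\le1$, for large $R$,
$$P(\Omega)\ge p\,P^H(\Omega)\ge p/2 .$$
Under $\bar P=\bar P_{[0,1]}$, the endpoints keep their law, and $S\sim\mathcal N(0,\frac18)$ is independent of them. Markov's inequality for $H(Z_{R^2})$ gives
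$$\bar P(\Omega)\le\frac p{H(0)}\,e^{-R^2/256}.$$
By data processing,
$$\tfrac12J(0,1)^2\ge P(\Omega)\Big(\log\frac{P(\Omega)}{\bar P(\Omega)}-1\Big)\gtrsim pR^2 .$$
Hence $J(0,1)^2>cK(\mathcal L+\mathcal I)$, and Lemma A.2(iii) proves claim 1.

Both $J(0,1)^2$ and $\mathcal L$ are averages, over $x\sim\pi$, of their values for the starting point $x$. This proves claim 2.

**Products.** Write $j=J(0,1)^2$. Theorem 4.3 and the bounds above give $j\asymp Kp$. So $e^{-K}\le j/2\le1/2$ for large $K$. Take $D=\lceil1/j\rceil\le e^K$ independent copies of the model. The product score is smooth, conservative and $K$-Lipschitz. The quantities $\mathcal L$, $\mathcal I$ and $J(0,1)^2$ add over the coordinates. For the product model we therefore have $\mathcal D\ge Dj\ge1$ and $\mathcal L+\mathcal I\le Dj/(cK)\le2/(cK)$. ∎
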